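# A Short Proof of Weak Convergence for Dynamical Equilibrium Systems with a Demipositive Upper-Level Bifunction

Claude

*Autonomous unpublished manuscript*

**Abstract.** We give a short proof of the weak convergence theorem of Chbani, Mazgouri and Riahi for the penalized evolution system attached to a bilevel Ky Fan minimax inequality in a Hilbert space. We keep their monotonicity, qualification and Fitzpatrick integrability conditions. If the upper-level bifunction is demipositive and the locally integrable penalty $\beta$ tends to infinity, then every trajectory converges weakly to a solution. Their hypotheses that $\dot\beta\in L^2$ and that the lower-level operator is bounded on bounded sets are not needed, and no velocity estimate is used. Their intermediate assertion on weak cluster points follows in this setting. Without demipositivity we recover that assertion only under an extra hypothesis, such as monotonicity of $\beta$.

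**Keywords:** Bilevel Ky Fan minimax inequality, penalization, demipositive bifunction, equilibrium Fitzpatrick transform, weak convergence.

**2020 Mathematics Subject Classification:** 34G25, 37N40, 47H05, 47J20.

## 1. Introduction

Let $K$ be a nonempty closed convex subset of a real Hilbert space $H$, and let $f,g\colon K\times K\to\mathbb R$ be monotone equilibrium bifunctions. The lower-level Ky Fan minimax inequality has the solution set

$$C=S_f=\{z\in K: f(z,y)\ge0\ \ \forall y\in K\},$$

and the bilevel problem reads

$$\text{(BFMI)}\qquad \text{find } u\in C \text{ such that } g(u,y)\ge 0\quad\forall y\in C. \tag{1}$$

Its solution set $S$ is assumed nonempty. Chbani, Mazgouri and Riahi [12] approach (1) through the system

$$\text{(EDES)}\qquad \beta(t)f(x(t),y)+g(x(t),y)+\langle\dot x(t),y-x(t)\rangle\ge0\quad\forall y\in K, \tag{2}$$

where $\beta$ is a positive penalization function.

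For autonomous monotone flows, Baillon and Brézis [5] proved weak convergence in average, and Bruck [11] obtained weak convergence under demipositivity. Chbani and Riahi [13] carried this notion over to bifunctions. Attouch and Czarnecki [3] introduced an integrability condition for penalized flows. They proved weak convergence when both levels are convex minimization problems and $0\le\dot\beta\le c\beta$. The Fitzpatrick form of their condition appears in [9] and, together with an ergodic theorem, in [2]. More recent weak convergence results [7, 8, 15] concern modified dynamics rather than (2).

Our subject is the weak convergence theorem [12, Theorem 4.11]. For absolutely continuous $\beta$, and under the conditions recalled in Section 2, it asserts the following.

- **(A)** $\|x(t)-u\|$ converges for every $u\in S$.
- **(B)** If also $\beta(t)\to+\infty$, $\dot\beta\in L^2(0,+\infty)$, and the operator $A^f$ associated with $f$ is bounded on bounded sets, then all weak cluster points of $x(\cdot)$ lie in $C$.
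- **(C)** If, in addition, $g$ is demipositive on $C$, then $x(t)$ converges weakly to a point of $S$.

The argument in [12] compares $x$ with its translates and applies a nonlinear Gronwall inequality to bound $\dot x$. It then deduces (B) and appeals to Bruck's proof to reach (C). The bound on $\dot x$ is not justified there (see Remark 3.6).

Theorem 3.5 below proves (A) and (C) with no hypothesis on $\dot\beta$ or $A^f$. The idea is that, for $y\in C$, the scalar function $\langle x(t),y-u\rangle$ can hardly decrease over a short time interval. If the trajectory is weakly close to a cluster point that is maximal for these functions, they can hardly increase either. The trajectory may then be replaced by its short-time averages, whose weak limits are easily seen to lie in $C$.

The initial estimate comes from [3, 12], the passage to nearby favorable times from [11], the averaging from [5], and the uniqueness argument from Opial [16]. We have not met the selection of a maximal cluster point in this literature.

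Assertion (B) serves in [12] as a step towards (C), and under the hypotheses of (C) it follows from our theorem. **We do not prove (B) in full generality as a separate statement.** We prove it when $f$ is demipositive, when $\dim H<\infty$, or when $1/\beta$ has bounded variation. The existence and ergodic results of [12] are not discussed.

Section 2 fixes the assumptions and Section 3 contains the whole proof of the main theorem. Section 4 treats (B) separately, and Section 5 applies the theorem to hierarchical minimization.

## 2. Preliminaries

Both $f$ and $g$ are assumed to satisfy the following conditions, written here for $f$:

- (H$_1$) $f(x,x)=0$ for $x\in K$;
- (H$_2$) $f(x,y)+f(y,x)\le0$ for $x,y\in K$;
- (H$_3$) $\limsup_{\lambda\searrow0}f(x+\lambda(z-x),y)\le f(x,y)$ for $x,y,z\in K$;
- (H$_4$) $f(x,\cdot)$ is convex and lower semicontinuous for $x\in K$.

For $x\in K$, put $A^f(x)=\{\xi\in H: f(x,y)\ge\langle\xi,y-x\rangle\ \ \forall y\in K\}$. For $u\in C$, put $N_C(u)=\{q\in H:\langle q,y-u\rangle\le0\ \ \forall y\in C\}$.

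**Lemma 2.1** (Minty's lemma, see [6]). *A point $z\in K$ belongs to $C$ if and only if $f(y,z)\le0$ for all $y\in K$.*

*Proof.* Necessity is (H$_2$). Conversely, for $y\in K$ and $y_\lambda=z+\lambda(y-z)$ with $0<\lambda<1$, we have
$$0=f(y_\lambda,y_\lambda)\le\lambda f(y_\lambda,y)+(1-\lambda)f(y_\lambda,z)\le\lambda f(y_\lambda,y).$$
Divide by $\lambda$ and use (H$_3$). □

**Definition 2.2** ([12, 13]). The bifunction $g$ is *demipositive on $C$* if the conditions $u\in S$, $y_n\in K$, $y_n\rightharpoonup z\in C$ and $g(y_n,u)\to0$ imply $z\in S$. Likewise, $f$ is *demipositive on $K$* if $u\in C$, $y_n\in K$, $y_n\rightharpoonup z$ and $f(y_n,u)\to0$ imply $z\in C$.

Throughout, $\beta\colon[0,+\infty)\to(0,+\infty)$ is locally integrable. A *solution* of (2) is a locally absolutely continuous map $x\colon[0,+\infty)\to K$ satisfying (2) for almost every $t$. We make two further standing assumptions.

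**(Q)** For each $u\in S$ there is $p\in N_C(u)$ with $-p\in A^g(u)$.

**(F)** For each $u\in S$ and $q\in N_C(u)$, the nonnegative function
$$e_q(t)=\sup_{y\in K}\{\langle q,y-u\rangle+\beta(t)f(y,u)\} \tag{3}$$
is integrable on $(0,+\infty)$.

Condition (Q) follows from the subdifferential sum rule assumed in [12, Section 2.1], since $u$ minimizes $g(u,\cdot)$ over $C$. Condition (F) is exactly condition (26) of [12] on $S$. Indeed, let $\mathcal F_f(u,v)=\sup_{y\in K}\{\langle v,y\rangle+f(y,u)\}$ be the equilibrium Fitzpatrick transform [1, 10], and let $\sigma_C$ be the support function of $C$. Since $\sigma_C(q)=\langle q,u\rangle$, we have
$$e_q=\beta\,[\mathcal F_f(u,q/\beta)-\sigma_C(q/\beta)].$$

## 3. Weak convergence of the trajectories

Fix a solution $x$ of (2) and an arbitrary $u\in S$. For $y\in K$, set $h_y(t)=\frac12\|x(t)-y\|^2$. By (2) and (H$_2$), almost everywhere,
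$$\dot h_y\le\beta f(x,y)+g(x,y)\le-\beta f(y,x)-g(y,x). \tag{4}$$

### 3.1. Basic estimates

The first lemma adapts the proof of [3, Theorem 2.1].

**Lemma 3.1.** *There is a nonnegative $k\in L^1(0,+\infty)$ such that, almost everywhere,*
$$|\dot h_u|\le k,\qquad \beta\,|f(x,u)|\le k,\qquad |g(x,u)|\le k. \tag{5}$$
*In particular, $\|x(t)-u\|$ converges and $x$ is bounded.*

*Proof.* Take $p$ from (Q) and put $e=e_{2p}$. Then $f(x,u)\le0$ and
$$g(x,u)\le-g(u,x)\le\langle p,x-u\rangle\le\tfrac12\big(e-\beta f(x,u)\big).$$
Thus (4) gives $2\dot h_u\le e+\beta f(x,u)\le e$. Since $h_u\ge0$, it follows that $\dot h_u\in L^1$. The same inequalities give
$$0\le-\beta f(x,u)\le e-2\dot h_u,\qquad \dot h_u\le g(x,u)\le e-\dot h_u.$$
Take $k=e+2|\dot h_u|$. □

**Lemma 3.2.** *If $y_n\in K$, $y_n\rightharpoonup z$ and $f(y_n,u)\to0$, then $\langle q,z-u\rangle\le0$ for all $q\in N_C(u)$.*

*Proof.* Taking $y=y_n$ in (3) and letting $n\to\infty$ gives $\langle q,z-u\rangle\le e_q(t)$ for every $t$. Since $e_q$ is integrable, its infimum is $0$. □

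For each $y\in K$, the functions $f(y,\cdot)$ and $g(y,\cdot)$ have continuous affine minorants. Along the bounded trajectory they are therefore at least $-c_y$, for some $c_y\ge0$. Now $h_u-h_y$ differs from $\langle x,y-u\rangle$ by a constant. Writing $\kappa(t)=\int_t^{\infty}k$, we obtain from (4) and (5)
$$\langle x(s)-x(t),y-u\rangle\ \ge\ \int_t^s\beta(r) f(y,x(r))\,dr-c_y(s-t)-\kappa(t)\qquad(y\in K,\ t\le s). \tag{6}$$

For an interval $I$ with $0<|I|\le1$, let $\bar x_I=\int_I\beta x\big/\int_I\beta\in K$. By (6) and Jensen's inequality,
$$f(y,\bar x_I)\le \frac{d_y}{\int_I\beta}\qquad(y\in K), \tag{7}$$
where $d_y$ does not depend on $I$.

### 3.2. Weak convergence

In this subsection, $\beta(t)\to+\infty$. Let $\Omega\subset K$ be the set of weak limits of sequences $x(t_n)$ with $t_n\to+\infty$. The trajectory lies in a ball of a separable closed subspace, and this ball is weakly compact and metrizable. Hence $\Omega$ is nonempty and weakly compact.

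Given $t_n\to+\infty$, define for large $n$
$$\delta_n=\Big(\kappa(t_n)+\sup_{t\ge t_n}\frac1{\beta(t)}\Big)^{1/2}.$$
Then
$$0<\delta_n\to0,\qquad \kappa(t_n)\le\delta_n^2,\qquad \beta\ge\delta_n^{-2}\ \text{ on }[t_n,+\infty). \tag{8}$$
The times $s_n$ below are chosen outside the null set where (5) fails.

**Lemma 3.3.** *For every $a\in\Omega$ there are $s_n\to+\infty$ and $z\in K$ such that*
$$x(s_n)\rightharpoonup z,\qquad f(x(s_n),u)\to0,\qquad \langle z-a,y-u\rangle\ge0\quad\forall y\in K.$$

*Proof.* Let $x(t_n)\rightharpoonup a$, and choose $J_n=[t_n,t_n']$ with $\int_{J_n}\beta=\delta_n$. By (8), $\int_{J_n}k\le\delta_n\int_{J_n}\beta$, so some $s_n\in J_n$ satisfies $k(s_n)\le\delta_n\beta(s_n)$. Hence $|f(x(s_n),u)|\le\delta_n$.

Since $s_n-t_n\le\delta_n^3$, inequality (6) gives
$$\langle x(s_n)-x(t_n),y-u\rangle\ge-c_y\delta_n-c_y\delta_n^3-\delta_n^2.$$
Pass to a weakly convergent subsequence of $x(s_n)$. □

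Define a weakly closed preorder on $H$ by
$$a\preceq b\iff\langle b-a,y-u\rangle\ge0\quad\forall y\in C,$$
that is, $a-b\in N_C(u)$.

**Proposition 3.4.** *For every $a\in\Omega$ there are $s_n\to+\infty$ and $z\in C$ such that*
$$x(s_n)\rightharpoonup z,\qquad g(x(s_n),u)\to0,\qquad a\preceq z.$$

*Proof.* **Step 1.** By weak compactness, every chain in $\Omega$ has an upper bound in $\Omega$. Zorn's lemma gives a maximal $b\in\Omega$ with $a\preceq b$. Let $x(t_n)\rightharpoonup b$ and put $I_n=[t_n,t_n+\delta_n]$.

Suppose that $r_n\in I_n$ and that $b'$ is a weak cluster point of $x(r_n)$. For $y\in C$, the integral in (6) is nonnegative, so $b\preceq b'$. Maximality gives $b'\preceq b$, and hence $b'-b\perp C-u$. As the $r_n$ were arbitrary,
$$\sup_{r\in I_n}|\langle x(r)-b,y-u\rangle|\to0\qquad\forall y\in C. \tag{9}$$

**Step 2.** By (8), $\int_{I_n}k\le\delta_n|I_n|$, so some $s_n\in I_n$ satisfies $k(s_n)\le\delta_n$. By (5), both $f(x(s_n),u)$ and $g(x(s_n),u)$ tend to $0$. Passing to a subsequence, assume that $x(s_n)\rightharpoonup z$ and $\bar x_{I_n}\rightharpoonup m$.

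Since $\int_{I_n}\beta\ge1/\delta_n$, inequality (7) and weak lower semicontinuity give $f(y,m)\le0$ for all $y\in K$. Thus $m\in C$ by Lemma 2.1.

By (9), both $z-b$ and $m-b$ are orthogonal to $C-u$. In particular, $a\preceq z$. Moreover, $q=z-m$ belongs to $N_C(u)$ and satisfies $\langle q,m-u\rangle=0$. Lemma 3.2 now yields
$$\|q\|^2=\langle q,z-u\rangle\le0.$$
Therefore $z=m\in C$. □

**Theorem 3.5.** *Let $f,g$ satisfy* (H$_1$)–(H$_4$), *let $S\ne\emptyset$, and let $\beta$ be positive and locally integrable. Assume* (Q) *and* (F), *and let $x$ be a solution of* (2).

1. *For every $u\in S$, the limit of $\|x(t)-u\|$ exists.*
2. *If $\beta(t)\to+\infty$ and $g$ is demipositive on $C$, then $x(t)$ converges weakly to a point of $S$.*

*Proof.* The first assertion is contained in Lemma 3.1.

For the second, demipositivity shows that the point $z$ of Proposition 3.4 lies in $S$. Thus $\Omega\cap S\neq\emptyset$. If $z,z'\in\Omega\cap S$, then $h_z-h_{z'}$ converges, and so does $\langle x(t),z'-z\rangle$. Its limit equals both $\langle z,z'-z\rangle$ and $\langle z',z'-z\rangle$, whence $z=z'$.

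So far $u\in S$ was arbitrary. We now take it to be the unique point of $\Omega\cap S$. Let $a\in\Omega$. The point given by Proposition 3.4 lies in $\Omega\cap S$, so it equals $u$. Hence $a\preceq u$, which means that $q=a-u\in N_C(u)$.

Take $z$ from Lemma 3.3. That lemma, with $y=a$, gives $\langle q,z-a\rangle\ge0$, while Lemma 3.2 gives $\langle q,z-u\rangle\le0$. Subtracting, we get $\|q\|^2\le0$. Thus $\Omega=\{u\}$, and $x(t)\rightharpoonup u$. □

**Remark 3.6.** Step 2 of the proof in [12] bounds $v=\|\dot x\|^2$ by means of an inequality of the form
$$v(t)\le v(0)+2M\int_0^t|\dot\beta|\sqrt v.$$
The Gronwall lemma used there is stated on $[0,T]$, and its constant depends on $T$. The inequality alone cannot give a global bound. It holds with equality for $v(t)=\big(\sqrt{v(0)}+M\int_0^t|\dot\beta|\big)^2$, which is unbounded when $M>0$ and $\beta\to+\infty$. The proof above avoids this step.

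## 4. Weak cluster points without demipositivity of $g$

This section concerns (B) alone and is not needed for Theorem 3.5.

The hypothesis on $A^f$ in (B) forces $K=H$. To see this, recall that under (H$_1$)–(H$_4$), for every $w\in H$ and $\lambda>0$, there is $z_\lambda\in K$ with $(w-z_\lambda)/\lambda\in A^f(z_\lambda)$ [6, 14]. Monotonicity of $A^f$ and $0\in A^f(u)$ give $\|z_\lambda-u\|\le\|w-u\|$. If $A^f$ is bounded on bounded sets, then $z_\lambda\to w$ as $\lambda\to0$, so $w\in K$.

**Proposition 4.1.** *Under the assumptions of Section 2, let $K=H$ and $\beta(t)\to+\infty$. Then $\Omega\subset C$ in each of the following cases:*

- (i) *$f$ is demipositive on $H$;*
- (ii) *$\dim H<\infty$;*
- (iii) *$\beta$ is locally absolutely continuous and $\int_0^\infty|\dot\beta|/\beta^2<\infty$, for instance because $\beta$ is nondecreasing.*

*Proof.* Let $a\in\Omega$. Since $K=H$, Lemma 3.3 holds with $z=a$. This proves (i), and Lemma 3.2 gives
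$$\langle q,a-u\rangle\le0\qquad\forall q\in N_C(u). \tag{10}$$

(ii) Take $z\in C\cap\Omega$ from Proposition 3.4. By (10) with $q=a-z$,
$$\|z-u\|^2\ge\|a-u\|^2+\|z-a\|^2.$$
In finite dimension, both $\|z-u\|$ and $\|a-u\|$ equal $\lim\|x(t)-u\|$. Hence $a=z$.

(iii) We use the convergence of inner products of translates, an idea from nonlinear ergodic theory [4].

**Step 1.** The convex functions $f(x,\cdot)$ and $g(x,\cdot)$ are finite and lower semicontinuous on $H$, hence continuous. The sum rule gives $-\dot x=\beta\xi+\eta$ almost everywhere, with $\xi\in A^f(x)$ and $\eta\in A^g(x)$. For every $y\in H$,
$$\langle\eta,y-x\rangle\le-g(y,x)\le c_y,\qquad \langle\eta,x-u\rangle=-\dot h_u-\beta\langle\xi,x-u\rangle\le k.$$
Adding these inequalities and applying the uniform boundedness principle to $\eta/(1+k)$, we get $\|\eta\|\le c(1+k)$ for some constant $c$.

**Step 2.** In the time variable $\tau=\int_0^t\beta$, put
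$$w(\tau)=x(t)-u,\qquad \varepsilon(\tau)=1/\beta(t),\qquad \ell(\tau)=k(t)/\beta(t).$$
Then $w'=-\xi-\varepsilon\eta$, the function $\ell$ is integrable, and $\varepsilon$ has bounded variation.

Fix $\sigma>0$. Label the values at $\tau$ and $\tau+\sigma$ by $1$ and $2$, in such a way that $\varepsilon_1\ge\varepsilon_2$. Monotonicity of $A^f$ and $A^g$ gives, for a constant $c'$,
$$\tfrac12\tfrac{d}{d\tau}\|w(\tau+\sigma)-w(\tau)\|^2\le(\varepsilon_1-\varepsilon_2)\|\eta_1\|\,\|w_1-w_2\|\le c'\big(|\varepsilon_1-\varepsilon_2|+\ell_1+\ell_2\big).$$
The last expression is integrable in $\tau$, so $\|w(\tau+\sigma)-w(\tau)\|$ converges. Since $\|w(\tau)\|$ converges, so does $\langle w(\tau+\sigma),w(\tau)\rangle$.

Put $M_R(\tau)=\frac1R\int_\tau^{\tau+R}w$. By dominated convergence, $\|M_R(\tau)\|^2$ has a limit $\mu(R)\ge0$. The parallelogram identity gives
$$\|M_R(\tau)-M_R(\tau-R)\|^2\to\rho_R^2:=4\big(\mu(R)-\mu(2R)\big).$$
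The series $\sum_j\rho_{2^j}^2$ telescopes, so $\rho_{2^j}\to0$.

**Step 3.** Let $x(t_n)\rightharpoonup a$, and let $\tau_n$ correspond to $t_n$. For $R=2^j$, choose a weak cluster point $(m_R^-,m_R^+)$ of
$$\big(u+M_R(\tau_n-R),\ u+M_R(\tau_n)\big).$$
These are averages $\bar x_I$ over intervals ending and starting at $t_n$, respectively, with $\int_I\beta=R$ and $|I|\to0$. By (6), (7) and Step 2,
$$m_R^-\preceq a\preceq m_R^+,\qquad f(y,m_R^+)\le d_y/R\quad\forall y\in H,\qquad\|m_R^+-m_R^-\|\le\rho_R.$$
A weak cluster point $m$ of $(m^+_{2^j})_j$ therefore lies in $C$ and satisfies $m\preceq a\preceq m$. Thus $q=a-m$ is orthogonal to $C-u$, and (10) gives $\|q\|^2=\langle q,a-u\rangle\le0$. Hence $a\in C$. □

## 5. Application to hierarchical minimization

Let $\varphi,\psi\colon K\to\mathbb R$ be convex and lower semicontinuous, extended by $+\infty$ outside $K$, with $\min\psi=0$. Put $C=\operatorname{argmin}\psi$ and suppose that $S=\operatorname{argmin}_C\varphi$ is nonempty.

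**Corollary 5.1.** *Let $\beta$ be positive and locally integrable, with $\beta(t)\to+\infty$. Suppose that, for every $u\in S$, we have $0\in\partial\varphi(u)+N_C(u)$ and*
$$\int_0^\infty\beta(t)\Big[\psi^*\Big(\frac q{\beta(t)}\Big)-\sigma_C\Big(\frac q{\beta(t)}\Big)\Big]dt<\infty\qquad\forall q\in N_C(u).$$
*Then every locally absolutely continuous solution of $\dot x+\partial(\varphi+\beta(t)\psi)(x)\ni0$ converges weakly to a point of $S$.*

*Proof.* Take $f(x,y)=\psi(y)-\psi(x)$ and $g(x,y)=\varphi(y)-\varphi(x)$. These satisfy (H$_1$)–(H$_4$). Since $\mathcal F_f(u,\cdot)=\psi^*$ for $u\in C$, the hypotheses are (Q) and (F).

If $u\in S$, $y_n\rightharpoonup z\in C$ and $\varphi(y_n)\to\varphi(u)$, then $\varphi(z)\le\varphi(u)$, so $z\in S$. Thus $g$ is demipositive on $C$, and Theorem 3.5 applies. □

For functions finite on a common closed convex domain, the weak convergence in [3, Theorem 3.1] therefore holds without the restriction $0\le\dot\beta\le c\beta$.

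**Remark 5.2.** For $K=H$ and $\psi=\frac12d(\cdot,C)^2$, one has $e_q=\|q\|^2/(2\beta)$. Unless $N_C(u)=\{0\}$ for all $u\in S$, condition (F) then means that $\int_0^\infty1/\beta<\infty$. This is incompatible with $\dot\beta\in L^2$, which forces $\beta(t)=O(\sqrt t)$. Removing the hypothesis on $\dot\beta$ is thus necessary in order to cover the quadratic penalty.

## 6. Conclusion and perspective

Under (H$_1$)–(H$_4$), (Q) and (F), demipositivity of $g$ and $\beta\to+\infty$ suffice for weak convergence of the solutions of (2). After the basic estimate, the proof uses the dynamics only through the scalar inequality (6).

We do not know whether the separate assertion (B) holds when $H$ is infinite-dimensional, neither bifunction is demipositive, and $1/\beta$ has unbounded variation.
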